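# Breaking the √d Barrier: Provably Efficient Actor–Critic for Approximately Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank Markov decision processes (MDPs) are a standard model for reinforcement learning (RL) in large state spaces, but real environments are only approximately low-rank. When the transitions are within total variation distance $\zeta$ of a rank-$d$ model, existing efficient algorithms have an error floor of order at least $\sqrt d\,\zeta$. For random features, this floor does not decrease with $d$. We show that the factor $\sqrt d$ is avoidable when the number $A$ of actions is polynomial.

We give a model-free optimistic actor–critic algorithm whose only learning subroutine is squared-loss regression. With unknown features and horizon $H$, it attains the optimal error $O(H^2\zeta)+\epsilon$ using polynomially many episodes and regression calls. With known features it needs no oracle: for every fixed $\gamma\in(0,1/2]$, it attains error $O(H^2\zeta^{1-\gamma}(dAH)^\gamma)+\epsilon$ in polynomial time. Hence any polynomial rate of approximation suffices for polynomial-time RL. Conversely, if sparse noisy parities are hard to learn, no polynomial-time algorithm amplifies $\zeta$ by only a polylogarithmic factor.

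## 1 Introduction

An RL agent learns to act by experimenting in an unknown environment. When the state space is large, it must generalize through function approximation, and a useful algorithm must economize on both samples and computation. Low-rank MDPs, whose transition kernels factor through $d$ features, are a central model for studying these two requirements together (Jin et al., 2020; Agarwal et al., 2020b).

The practical relevance of this model rests on approximation. Huang et al. (2026) gave an actor–critic algorithm for exactly low-rank MDPs that reduces to supervised learning. They also argued that smooth control systems are approximately low-rank, using random Fourier features with error of order $d^{-1/2}$. They left open a learning guarantee for the approximate model.

The usual kind of guarantee would not close this gap. Least squares controls the *mean squared* error on the data. A policy can concentrate on a $1/d$ fraction of those data, where the error can be $\sqrt d$ times larger. The resulting floor $\sqrt d\,\zeta$ cancels the benefit of adding random features. This amplification is unavoidable when there are exponentially many actions, or when only value functions are approximated (Du et al., 2020; Lattimore et al., 2020). Under coverage conditions it can be avoided statistically, but the known method optimizes over a global confidence set (Amortila et al., 2024a). We therefore ask:

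> *Can an efficient algorithm, using only supervised learning, solve an approximately low-rank MDP without multiplying the approximation error by $\sqrt d$?*

The answer is yes. Our contributions are as follows.

- **Algorithm.** We introduce a calibrated actor–critic (Cal-AC). Repeated least squares gives its critic an $L_q$ error of order $\zeta$, for arbitrarily large $q$. Two further regression problems identify a rare set of state–action pairs, outside which the transitions satisfy a hypercontractive inequality. This inequality is the main new step, and it stops errors from compounding over the horizon.

- **Optimal Error from Supervised Learning.** With unknown features, Cal-AC attains error $O(H^2\zeta)+\epsilon$ with polynomial sample and oracle complexity. It needs no next-state model, exploratory distribution, planning oracle, or knowledge of $\zeta$.

- **Polynomial Time without Oracles.** With known features, every regression is convex. The amplification is at most $O((dAH/\zeta)^\gamma)$ in polynomial time for any fixed $\gamma>0$, and is $O(1)$ in quasi-polynomial time.

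- **Lower Bounds.** The term $H^2\zeta$ is optimal. Under a standard hardness assumption, polynomial time cannot achieve even polylogarithmic amplification.

| Name | Features | Computation | Error floor |
|---|---|---|---|
| LSVI-UCB (Jin et al., 2020) | known | polynomial time | $\tilde O(dH^2\zeta)$ |
| ELEANOR (Zanette et al., 2020) | known | constrained planning | $\tilde O(\sqrt d\,H^2\zeta)$ |
| Amortila et al. (2024a), under coverability | general class | constrained planning | no amplification |
| Opt-AC (Huang et al., 2026) | unknown | supervised learning | requires $\zeta=0$ |
| **Cal-AC** | unknown | supervised learning | $O(H^2\zeta)$ |
| **Cal-AC** | known | polynomial time | $O(H^2\zeta^{1-\gamma}(dAH)^\gamma)$ |
| Lower bound | known | unrestricted | $\Omega(\min\{H^2\zeta,H\})$ |

*Table 1. Suboptimality that remains after polynomially many episodes, for rewards in $[0,1]$ at each step. The sample complexities in the first two rows do not depend on $A$. Ours is polynomial in $A$.*

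## 2 Related Work

**Low-Rank MDPs.** Model-based algorithms fit both factors of the transition kernel (Agarwal et al., 2020b; Uehara et al., 2022; Huang et al., 2026). Model-free algorithms use min–max objectives for representation learning (Modi et al., 2024; Mhammedi et al., 2023). Realizable regression on single observations is insufficient for exploration even in block MDPs (Golowich et al., 2024), where Rohatgi and Foster (2025) identified regression on pairs as a minimal oracle. Our oracle is an agnostic form of regression on pairs. For known features, Fan (2026) recently gave a polynomial-time algorithm under linear Bellman completeness.

**Misspecification.** The lower bounds of Du et al. (2020) and Lattimore et al. (2020) use exponentially large trees or action sets. Such trees are far in total variation from every low-rank kernel, so these bounds are consistent with ours. Dimension-free guarantees are known in special cases, including state aggregation (Agarwal et al., 2020a) and contextual bandits, where least squares gives $\sqrt A\,\zeta$ (Foster and Rakhlin, 2020).

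The closest work is Amortila et al. (2024a). They discovered that uniform misspecification need not be amplified by distribution shift, and proved this for online RL under coverability. Their estimator solves a min–max problem over disagreement regions, and their exploration uses global optimism. Our contribution is to make robustness of this kind computationally efficient.

**Techniques.** We use several existing ideas.

- Our regression subroutine is multicalibration (Hébert-Johnson et al., 2018), implemented by squared-loss boosting as in Globus-Harris et al. (2023). Replacing thresholds by polynomials follows Kalai et al. (2008).
- Misra et al. (2020) explored by distinguishing real from shuffled transitions. Giving unfamiliar pairs the maximal value is the R-max rule (Brafman and Tennenholtz, 2002).
- Our counting argument adapts coverability (Xie et al., 2023; Amortila et al., 2024b) and uses barycentric spanners (Awerbuch and Kleinberg, 2008).
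- The hardness proof uses noisy parities in the manner of Daniely (2016), and a duality argument of the kind in Dachman-Soled et al. (2015).

## 3 Problem Setting

**Notation.** Write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The indicator of a set $E$ is $1_E$. All sets and functions are measurable, and $O(\cdot)$ hides absolute constants unless stated otherwise. Running time counts arithmetic operations and evaluations of features and rewards.

### 3.1 RL Formulation

**Episodic Markov Decision Processes.** The MDP has state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, horizon $H$, initial state $s_1$, and unknown kernels $P_1,\dots,P_{H-1}$. The step index is part of the state. As in Huang et al. (2026), the rewards $r_h(s,a)\in[0,1]$ are known.

We write $z=(s,a)$ and $P_hu(z)=\mathbb E[u(s_{h+1})\mid z_h=z]$. A policy $\pi$ has expected total reward $V^\pi$ and state distribution $d_h^\pi$ at step $h$. Let $V^\star=\sup_\pi V^\pi$, and let $\mathtt u$ denote the uniform distribution on actions. The learner has access to the MDP only through episodes.

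**Approximately Low-Rank MDPs.** The learner is given a finite class $\Phi$ of maps from $\mathcal S\times\mathcal A$ to the unit ball of $\mathbb R^d$. The features are *known* if $|\Phi|=1$.

**Definition 3.1.** The MDP is *$\zeta$-approximately low-rank* if, for every $h<H$, there are $\phi_h\in\Phi$ and an $\mathbb R^d$-valued signed measure $\mu_h$ such that, for all $u:\mathcal S\to[0,1]$,
$$
\sup_z\Big|P_hu(z)-\Big\langle\phi_h(z),\int u\,d\mu_h\Big\rangle\Big|\le\zeta,
\qquad
\Big\|\int u\,d\mu_h\Big\|_2\le\sqrt d. \tag{1}
$$

This is the total variation notion of Jin et al. (2020). The approximating kernel may be signed. On a state space of finite volume, an entrywise density error $\zeta'$, as used by Huang et al. (2026), gives $\zeta\le\mathrm{Vol}(\mathcal S)\zeta'$.

### 3.2 Optimization Oracles and Computational Model

Let $\mathcal L$ consist of the functions
$$
\ell(z)=\langle\phi(z),w\rangle-v,\qquad \phi\in\Phi,\quad \|w\|_2\le\sqrt d,\quad v\in[0,1],
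$$
that satisfy $\sup_z|\ell(z)|\le2$. If $\zeta\le1$, every approximant in (1) belongs to $\mathcal L$, and remains there after any $v\in[0,1]$ is subtracted.

Fix an even integer $q\ge2$ and a clipping level $b\in(0,2]$. Let $\sigma(t)$ be $t/b$ clipped to $[-1,1]$. Define the *tests* and the regression class by
$$
\mathcal G=\{(z,z')\mapsto\sigma(\ell(z))^i\,\sigma(\ell'(z'))^j:\ \ell,\ell'\in\mathcal L,\ i,j\in\{0,\dots,2q\}\},
$$
$$
\mathcal F=\{cg:\ g\in\mathcal G,\ |c|\le1\}.
$$
The constant $1$ is a test. A single input $z$ is treated as the pair $(z,z)$.

**Definition 3.2 (Supervised Learning Oracle).** The oracle $\mathsf{SL}(\varepsilon)$ receives $n_{\mathsf{SL}}(\varepsilon,\delta)$ independent samples $(x,y)$ with $|y|\le1$. It returns a function $\hat g$ with values in $[-1,1]$, not necessarily in $\mathcal F$, such that with probability at least $1-\delta$,
$$
\mathbb E(\hat g(x)-y)^2\le\inf_{g\in\mathcal F}\mathbb E(g(x)-y)^2+\varepsilon .
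$$

This is single-level risk minimization over a fixed class, the computational primitive proposed by Huang et al. (2026).

**Proposition 3.3.**

(a) Empirical risk minimization implements $\mathsf{SL}(\varepsilon)$ with
$$
n_{\mathsf{SL}}=O\big(\varepsilon^{-2}\big[d\log(2dq/(b\varepsilon))+\log(2|\Phi|/\delta)\big]\big).
$$

(b) If the features are known and $b=2$, convex least squares implements $\mathsf{SL}(\varepsilon)$ with $(2d)^{O(q)}\varepsilon^{-2}\log(2/\delta)$ samples and time.

The proof is in Appendix A.

## 4 Algorithm: Optimistic Actor–Critic with Calibrated Regression

The inputs are $\zeta,q,b$ and a failure probability $\delta$. Section 5 removes the need to know $\zeta$. Set
$$
K=\Big\lceil\frac d\zeta\Big\rceil,\quad
\tau=\Big(\frac{3dAH}{\zeta}\Big)^6,\quad
\Gamma=\tau^{1/q},\quad
\Lambda=2^{14}\Gamma^5\zeta,\quad
\alpha=\frac1{4\tau}\Big(\frac\zeta b\Big)^{2q}. \tag{2}
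$$
We require $\Lambda\le b\le2$.

**Difference to Existing Algorithms.** Elliptical bonuses detect unexplored feature directions. Under misspecification, large errors can also occur in well-explored directions. Cal-AC instead looks for pairs that lead to rarely seen states. Its critic is nonlinear even when the features are known.

**Collect Exploratory Data.** Let $\pi^0$ be the uniform policy. At iteration $k$, draw $i\in\{0,\dots,k-1\}$ and $j\in[h]$ uniformly. Follow $\pi^i$ before step $j$, and act uniformly from step $j$ onward. Let $\rho_h$ be the law of $z_h$ in this experiment, and $\nu_h$ the law of $z_{h+1}$. By construction,
$$
\nu_h\le\frac{h+1}{h}\rho_{h+1}\le2\rho_{h+1},
\qquad
\rho_h\ge\frac1{kh}\sum_{i<k}d_h^{\pi^i}\times\mathtt u. \tag{3}
$$

**Calibration via Least Squares.** The subroutine $\mathrm{Cal}$ takes a sampler for $(x,y)$ with $y\in[0,1]$, and a partition $\mathcal I$ of $[0,1]$ into intervals. It starts from $f=0$ and repeats the following steps at most $3/\alpha^2$ times, with fresh samples.

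1. For every $I\in\mathcal I$, call $\mathsf{SL}(\alpha^2/8)$ on the label $y_I=(y-f(x))1\{f(x)\in I\}$, obtaining $g_I$. Estimate $\mathbb E[2y_Ig_I-g_I^2]$ to within $\alpha^2/8$.
2. If all estimates are below $\alpha^2/2$, stop. Otherwise take the interval $I$ with the largest estimate, and replace $f$ by $f+g_I1\{f\in I\}$, clipped to $[0,1]$.

Lemma A.1 shows that, with high probability, the final $f$ satisfies
$$
\big|\mathbb E[(y-f(x))\,g(x)\,1\{f(x)\in I\}]\big|\le\alpha
\qquad\text{for all }g\in\mathcal G,\ I\in\mathcal I. \tag{4}
$$

**Identify Unfamiliar Pairs.** With probability $1/2$, draw a real transition $(z_h,z_{h+1})$ from the experiment above and label it $1$. Otherwise draw $(z,z')\sim\rho_h\times\nu_h$, using two episodes, and label it $0$. Run $\mathrm{Cal}$ with $[0,1]$ split at $\tau/(1+\tau)$, and let $B_h$ be the set where its output exceeds this threshold. Define
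$$
S_h(z)=\{s':\ (z,(s',a'))\in B_h\text{ for some }a'\}.
$$
Next, run $\mathrm{Cal}$ on $z_h\sim\rho_h$ with label $1\{s_{h+1}\in S_h(z_h)\}$ and with $[0,1]$ split at $2\zeta$. The *unfamiliar set* $G_h$ is the set where this output exceeds $2\zeta$. In both calls, the threshold belongs to the lower interval.

**Optimistic Critic.** Put $\hat Q_H=r_H$ and $\hat V_h(s)=\max_a\hat Q_h(s,a)$. For $h<H$, run $\mathrm{Cal}$ on $z_h\sim\rho_h$ with label $\hat V_{h+1}(s_{h+1})/(H-h)$ and with $\lceil1/\zeta\rceil$ equal intervals. Call the output $f_h$, and set
$$
\hat Q_h(z)=
\begin{cases}
H-h+1,& z\in G_h,\\
r_h(z)+(H-h)f_h(z),& z\notin G_h.
\end{cases} \tag{5}
$$

**Actor Update.** The policy at step $h$ is greedy with respect to $\hat Q_h$.

> **Algorithm 1: Calibrated Actor–Critic (Cal-AC)**
>
> For $k=1,\dots,K$:
> 1. Define $\rho_h$ and $\nu_h$ from $\pi^0,\dots,\pi^{k-1}$.
> 2. For every $h<H$, compute $B_h$ and then $G_h$. $(\mathsf{SL})$
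> 3. For $h=H-1,\dots,1$, compute $\hat Q_h$ by (5). $(\mathsf{SL})$
> 4. Set $\pi_h^k(s)\in\arg\max_a\hat Q_h(s,a)$ for every $h$.
>
> Return $\pi^1,\dots,\pi^K$.

## 5 Theoretical Results

We first analyze a single run, and then choose its parameters.

**Theorem 5.1 (Computational Complexity).** On any MDP, Algorithm 1 makes at most $M=O(dH\zeta^{-2}\alpha^{-2})$ oracle calls and uses
$$
O\big(M\big[n_{\mathsf{SL}}(\alpha^2/8,\delta/(2M))+\alpha^{-4}\log(M/\delta)\big]\big)
$$
episodes. Its remaining computation is polynomial in this number, $A$, $H$, and the cost of evaluating the oracle's outputs.

*Proof.* There are fewer than $3KH$ calls of $\mathrm{Cal}$. Each has at most $3/\alpha^2$ rounds and at most $2/\zeta$ intervals. Give each oracle call and each estimate failure probability $\delta/(2M)$. By Hoeffding's inequality, an estimate needs $O(\alpha^{-4}\log(M/\delta))$ samples. Each sample costs at most two episodes. An output of $\mathrm{Cal}$ is evaluated by replaying its updates, and evaluating $\hat Q_h$ requires only two such outputs. ∎

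**Theorem 5.2 (Error Amplification).** If the MDP is $\zeta$-approximately low-rank, then with probability at least $1-\delta$,
$$
\frac1K\sum_{k=1}^K\big(V^\star-V^{\pi^k}\big)
\le 5H^2\Lambda
\le 2^{17}H^2\zeta\Big(\frac{3dAH}{\zeta}\Big)^{30/q}.
$$

These two theorems yield the main result.

**Theorem 5.3 (Sample and Time Complexity).** Suppose the MDP is $\zeta$-approximately low-rank for an unknown $\zeta\in[0,1]$, and let $\epsilon,\delta\in(0,1)$. In each of the following cases, an algorithm returns a policy $\hat\pi$ that satisfies the stated bound with probability at least $1-\delta$.

(a) **Unknown features.** Using $\mathrm{poly}(d,A,H,1/\epsilon,\log(2|\Phi|/\delta))$ episodes, squared-loss empirical risk minimizations, and additional time,
$$
V^\star-V^{\hat\pi}\le O(H^2\zeta)+\epsilon .
$$

(b) **Known features, polynomial time.** For any $\gamma\in(0,1/2]$, using $(dAH/\epsilon)^{O(1/\gamma)}\,\mathrm{polylog}(2/\delta)$ episodes and time, and no oracle,
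$$
V^\star-V^{\hat\pi}\le O\big(H^2\zeta^{1-\gamma}(dAH)^\gamma\big)+\epsilon .
$$

(c) **Known features, optimal error.** The bound in (a) is attained without an oracle using $(dAH/\epsilon)^{O(\log(dAH/\epsilon))}\,\mathrm{polylog}(2/\delta)$ episodes and time.

Theorems 5.2 and 5.3 are proved in Appendix B. The mechanism is as follows. Calibration against powers of linear functions bounds the critic's one-step error in $L_q(\rho_h)$. This alone is insufficient, since each maximization over actions can multiply the norm by $A^{1/q}$. Outside $G_h$, however, a transition maps a linear function that is small in $L_q$ to a function that is small in $L_{2q}$. Subtracting a small constant from such a function makes the $L_q$ norm of its positive part small again. These constants only add up over the horizon.

**Corollary 5.4 (Any Polynomial Approximation Rate Suffices).** Fix $\beta>0$. Suppose that, for every $d$, we are given $d$-dimensional features for which the MDP is $C_0d^{-\beta}$-approximately low-rank, where $C_0\ge1$. Then an $\epsilon$-optimal policy can be learned in time $\mathrm{poly}(C_0,A,H,1/\epsilon,\log(2/\delta))$.

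*Proof.* Apply Theorem 5.3(b) with accuracy $\epsilon/2$ and $\gamma=\min\{\beta,1\}/4$. The first error term is $O(C_0AH^3d^{-\beta/2})$. It is at most $\epsilon/2$ for a polynomially large $d$. ∎

A floor of $\sqrt d\,\zeta$ gives this conclusion only for $\beta>1/2$, which excludes the Monte Carlo rate of random features. Theorem 5.3(a) gives the corresponding oracle-efficient conclusion for unknown features. This settles the misspecified case left open by Huang et al. (2026).

## 6 Lower Bounds for the Misspecified Setting

The error in Theorem 5.3(a) is optimal up to a constant.

**Proposition 6.1.** Let $H\ge3$ and $\zeta\in(0,1]$. For every algorithm with a fixed episode budget, there is a $\zeta$-approximately low-rank MDP, with known features and $d=A=2$, on which its expected suboptimality is $\Omega(\min\{H^2\zeta,H\})$.

To separate parts (a) and (b), we use a weak form of the sparse noisy parity assumption (Feige, 2002; Alekhnovich, 2003). Draw a secret $x\in\{\pm1\}^n$ uniformly. A *$k$-parity sample* is a uniform tuple $J\in[n]^k$ together with the label $\prod_{i\le k}x_{J_i}$, flipped independently with probability $1/4$.

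**Assumption 6.2.** For every constant $c$, there is $k\ge3$ with the following property. No polynomial-time algorithm distinguishes $n^c$ such samples from samples with uniform labels, with advantage $1/2$ for all large $n$.

**Theorem 6.3.** Suppose Assumption 6.2 holds, and fix $p\in\mathbb N$. No algorithm running in time $\mathrm{poly}(d,A,1/\epsilon)$ guarantees, with probability $0.9$, a polynomial-time policy $\hat\pi$ with
$$
V^\star-V^{\hat\pi}\le\zeta\log^p(dA/\epsilon)+\epsilon
$$
on all $\zeta$-approximately low-rank MDPs. This holds even when $H=3$ and both $\zeta$ and the features are known.

Both proofs are in Appendix D.

## 7 Conclusion

With polynomially many actions, approximately low-rank MDPs can be learned efficiently without the factor $\sqrt d$. Supervised learning suffices for the optimal error floor. With known features, any fixed positive exponent of amplification is attainable in polynomial time, while polylogarithmic amplification is hard under Assumption 6.2.

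The degrees of our polynomials are large, and the algorithm is not intended for practical use as stated. Our hardness result uses polynomially many actions. It remains open whether, for a constant number of actions, a polynomial-time algorithm can have an error floor entirely independent of $d$.

## Appendix A. Computation Complexity

**Proof of Proposition 3.3.** (a) Once $\phi,\phi',i,j$ are fixed, a member of $\mathcal F$ has $2d+3$ real parameters, of total norm $O(\sqrt d)$. It is $O(q/b)$-Lipschitz in these parameters, uniformly in its input. Hence $\mathcal F$ has a uniform $(\varepsilon/20)$-net of log-size $O(d\log(2dq/(b\varepsilon))+\log|\Phi|)$. The loss is bounded by $4$, so Hoeffding's inequality and a union bound give the claim. The same argument applies if the minimization ignores the constraint $\sup|\ell|\le2$.

(b) When $b=2$, clipping is inactive on $\mathcal L$. With $\psi=(1,\phi)$, both $\sigma(\ell)$ and the constant $1$ are linear in $\psi$, with coefficient norm at most $\sqrt d$. Every member of $\mathcal F$ is therefore linear in
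$$
\psi(z)^{\otimes2q}\otimes\psi(z')^{\otimes2q},
$$
with coefficient norm at most $d^{2q}$. This feature vector has dimension $(d+1)^{4q}$ and norm at most $4^q$.

On a ball of radius $R$, for convex losses with gradient norm at most $L$, averaged projected stochastic gradient descent has excess risk $O(RL\sqrt{\log(2/\delta)/n})$ with probability $1-\delta$. This is the standard online-to-batch bound (Cesa-Bianchi et al., 2004). Here $R,L\le(2d)^{O(q)}$. Clipping the output to $[-1,1]$ cannot increase its risk. ∎

**Lemma A.1 (Calibration).** If its oracle calls and estimates succeed, $\mathrm{Cal}$ stops within its round limit and satisfies (4).

*Proof.* Write $\Delta_I(g)=\mathbb E[2y_Ig-g^2]=\mathbb E y_I^2-\mathbb E(y_I-g)^2$. An update reduces $\mathbb E(y-f)^2$ by at least $\Delta_I(g_I)\ge3\alpha^2/8$. The initial risk is at most $1$, so there are at most $8/(3\alpha^2)$ updates.

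At termination, $\Delta_I(g_I)<5\alpha^2/8$ for every $I$. The oracle guarantee then gives $\sup_{\mathcal F}\Delta_I<\alpha^2$. If a test $g$ violated (4), one of $\pm\alpha g\in\mathcal F$ would have $\Delta_I>2\alpha^2-\alpha^2$, a contradiction. ∎

## Appendix B. Sample Complexity

The proof combines the accuracy of the critic, a bound on error propagation, and the exploration lemmas of Appendix C.

**Good event.** With probability at least $1-\delta$, every oracle call and estimate succeeds, so every call of $\mathrm{Cal}$ satisfies (4). We work on this event. Except when summing over iterations, we fix $k$ and suppress it.

**Notation.** For a function $\xi$ on state–action pairs, define
$$
N_h(\xi)=\big\|\min\{|\xi|,b\}\big\|_{L_q(\rho_h)},
\qquad
\bar\xi(s)=\min\Big\{1,\max_a|\xi(s,a)|\Big\}.
$$
Both operations are subadditive and are monotone in $|\xi|$. We use throughout that $\zeta\le b$, $\Gamma\ge1$, and $\tau\ge\max\{3A/\zeta,\zeta^{-2}\}$.

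**Lemma B.1 (Critic Accuracy).** The error $e_h=|f_h-P_h\hat V_{h+1}/(H-h)|$ satisfies $N_h(e_h)\le10\zeta$.

*Proof.* By (5), $0\le\hat V_{h+1}\le H-h$. Put $f^\star=P_h\hat V_{h+1}/(H-h)$, and let $\ell$ be its approximant in (1). Choose a point $v_I$ in each interval $I$. On $\{f_h\in I\}$, define $t=\ell-v_I$ and $m=\min\{|t|,b\}$. Then $|f^\star-f_h-t|\le2\zeta$. Since $q$ is even,
$$
(f^\star-f_h)\,(b\sigma(t))^{q-1}
\ge(|t|-2\zeta)\,m^{q-1}
\ge\tfrac12m^q-(4\zeta)^q .
$$
For the last inequality, if $|t|\ge4\zeta$ then $|t|-2\zeta\ge m/2$. Otherwise the middle expression is at least $-\frac12(4\zeta)^q$, and the right side is at most this value.

Apply (4) with the test $\sigma(\ell-v_I)^{q-1}$ and sum over the intervals. This gives
$$
\tfrac12\mathbb E m^q\le(4\zeta)^q+\frac{2\alpha b^{q-1}}\zeta\le2(4\zeta)^q .
$$
Thus $N_h(t)\le4^{1/q}\cdot4\zeta\le8\zeta$, and $N_h(e_h)\le10\zeta$. ∎

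**Lemma B.2 (Error Propagation).** Suppose that the functions $D_h$ take values in $[0,1]$, that $D_H=0$, and that
$$
D_h\le1_{G_h^c}\big(e_h+P_h\bar D_{h+1}\big)\qquad\text{for }h<H.
$$
Then $D_1(s_1,a)\le2H\Lambda$ for every $a$.

*Proof.* We show by backward induction that there are $\ell_h\in\mathcal L$ and $\xi_h\ge0$ with
$$
D_h\le2(H-h)\Lambda+|\ell_h|+\xi_h,
\qquad N_h(\ell_h)\le23\Gamma\zeta,
\qquad N_h(\xi_h)\le11\zeta. \tag{6}
$$
At $h=H$, take both functions to be zero. If (6) holds at $h+1$, then
$$
D_h\le2(H-h-1)\Lambda+e_h+1_{G_h^c}P_h\bar\ell_{h+1}+P_h\bar\xi_{h+1}.
$$

Lemma E.2 gives $\ell_h\in\mathcal L$ with
$$
P_h\bar\xi_{h+1}\le|\ell_h|+\zeta,
\qquad N_h(\ell_h)\le22\Gamma\zeta+\zeta\le23\Gamma\zeta .
$$
Lemma C.1 gives $\xi'\ge0$ with
$$
1_{G_h^c}P_h\bar\ell_{h+1}\le\Lambda+\zeta+\xi',
\qquad N_h(\xi')\le\zeta .
$$
Set $\xi_h=e_h+\xi'$. By Lemma B.1 and $2\zeta\le\Lambda$, (6) holds at $h$.

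Finally, $\rho_1$ gives mass $1/A$ to each pair $(s_1,a)$. At each such pair,
$$
\min\{|\ell_1|+\xi_1,b\}\le A^{1/q}\cdot34\Gamma\zeta\le34\Gamma^2\zeta<\Lambda\le b.
$$
Hence $|\ell_1|+\xi_1<\Lambda$ there, and (6) gives the claim. ∎

**Proof of Theorem 5.2.** Consider the modified MDP in which playing $z\in G_h$ yields reward $H-h+1$ and ends the episode. Let $\tilde Q$ be either its optimal action-value function or the action-value function of $\pi^k$, and let $\tilde V$ be the corresponding state value. In both cases,
$$
|\hat V_h(s)-\tilde V_h(s)|\le\max_a|\hat Q_h(s,a)-\tilde Q_h(s,a)|.
$$
Moreover, $\hat Q_h=\tilde Q_h$ on $G_h$. By (5), the functions $D_h=|\hat Q_h-\tilde Q_h|/H$ therefore satisfy the hypotheses of Lemma B.2. Both initial values are within $2H^2\Lambda$ of $\hat V_1(s_1)$, so $\pi^k$ is $4H^2\Lambda$-optimal in the modified MDP.

The modification decreases no policy's value, and it affects only trajectories that visit some $G_h$. Consequently,
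$$
V^\star-V^{\pi^k}\le4H^2\Lambda+H\sum_{h<H}\mathbb P^{\pi^k}(z_h\in G_h).
$$
Averaging over $k$ and applying Lemma C.3 gives the bound $4H^2\Lambda+6H^2\zeta\le5H^2\Lambda$. ∎

**Proof of Theorem 5.3.** Fix a cutoff $\zeta_0$, specified below. Run Algorithm 1 with each input $\zeta'\in\{1,\frac12,\frac14,\dots\}\cap[\zeta_0,1]$, skipping inputs for which $\Lambda>2$. Estimate the value of every returned policy to within $\epsilon/4$ by rollouts, and output the best. If there are no runs, output any policy. Divide $\delta$ among the runs and estimates.

One grid value satisfies $\zeta\le\zeta'\le2\max\{\zeta,\zeta_0\}$. The output is $(5H^2\Lambda+\epsilon/2)$-optimal for the corresponding $\Lambda$. This follows from Theorem 5.2 if that run takes place, and is trivial if it is skipped. Below, $c_0$ is a sufficiently small absolute constant.

(a) Take $\zeta_0=c_0\epsilon/H^2$. In each run, let $q$ be the smallest even integer that is at least $\log_2\tau$, and let $b=\Lambda$. Then $\Gamma\le2$, so $\Lambda\le2^{19}\zeta'$ and $1/\alpha\le4\tau\,2^{38q}=\tau^{O(1)}$. Apply Theorem 5.1 and Proposition 3.3(a).

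(b) Take $\zeta_0=c_0\epsilon^2/(dAH^5)$, $q=2\lceil15/\gamma\rceil$, and $b=2$. Then
$$
5H^2\Lambda\le2^{17}H^2\zeta'(3dAH/\zeta')^\gamma .
$$
If $\zeta'\le2\zeta$, this has the claimed order. If $\zeta'\le2\zeta_0$, it is at most $2^{17}H^2\sqrt{6dAH\zeta_0}\le\epsilon/2$. Since $1/\alpha=4\tau(2/\zeta')^{2q}$, Theorem 5.1 and Proposition 3.3(b) give the complexity.

(c) Take $\zeta_0$ and $q$ as in (a), with $b=2$, and apply Proposition 3.3(b). ∎

## Appendix C. Exploration Analysis

Fix $h<H$, and drop this index from $\rho,\nu,P,B,G,S$. Let $\mathbb E_+$ denote expectation over real transitions, $\mathbb E_-$ expectation under $\rho\times\nu$, and $\mathbb E$ expectation under $\rho$. Put
$$
\chi(z)=P(S(z)\mid z).
$$

We first record what (4) says about the two exploration regressions. For the first predictor $f$, the expectation in (4) equals
$$
\tfrac12\mathbb E_+[(1-f)g\,1\{f\in I\}]-\tfrac12\mathbb E_-[fg\,1\{f\in I\}].
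$$
On $B^c$ we have $f\le\tau/(1+\tau)$, and on $B$ the reverse inequality holds. Use a nonnegative test $g$ on $B^c$ and the test $1$ on $B$. Since $2(1+\tau)\alpha\le4\tau\alpha\le1$, we obtain
$$
\mathbb E_+[g1_{B^c}]\le\tau\,\mathbb E_-[g]+4\tau\alpha,
\qquad
\mathbb E_-[1_B]\le2/\tau. \tag{7}
$$
The second predictor has a label with conditional mean $\chi$, and exceeds $2\zeta$ exactly on $G$. The same choices of tests give
$$
\mathbb E[\chi g1_{G^c}]\le2\zeta\,\mathbb E[g1_{G^c}]+\alpha,
\qquad
\zeta\rho(G)\le\mathbb E(\chi-\zeta)_++\alpha. \tag{8}
$$

**Lemma C.1 (Key Inequality).** Suppose $\ell'\in\mathcal L$ and $N_{h+1}(\ell')\le23\Gamma\zeta$. Then there is $\xi'\ge0$ such that
$$
1_{G^c}\,P\overline{\ell'}\le\Lambda+\zeta+\xi',
\qquad N_h(\xi')\le\zeta .
$$

*Proof.* Put $\theta=23\Gamma\zeta$ and $u=\overline{\ell'}$. Lemma E.2 gives $\ell\in\mathcal L$ with $|\ell-Pu|\le\zeta$ and $N_h(\ell)\le3\Gamma\theta$. Write
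$$
m(z)=\min\{|\ell(z)|,b\},\qquad m'(z')=\min\{|\ell'(z')|,b\}.
$$

*Step 1: transitions outside $S(z)$.* Apply (7) to the test $(mm')^q/b^{2q}$. Using $\nu\le2\rho_{h+1}$ and $4\tau\alpha b^{2q}=\zeta^{2q}$, we get
$$
\mathbb E_+[(mm')^q1_{B^c}]
\le2\tau(3\Gamma\theta^2)^q+\zeta^{2q}
\le3\tau(3\Gamma\theta^2)^q .
$$
Let $R(z)=\int_{S(z)^c}u\,dP(\cdot\mid z)$. If $s'\notin S(z)$, then $(z,(s',a'))\notin B$ for every $a'$. Also $\min\{u(s'),b\}^q\le\sum_{a'}m'(s',a')^q$. Lemma E.1 therefore gives
$$
\min\{R(z),b\}^q\le\frac{2^qA}{\zeta}\,\mathbb E_+\big[(m')^q1_{B^c}\mid z\big].
$$
Since $3A/\zeta\le\tau=\Gamma^q$, the last two displays imply
$$
\mathbb E\big[m^q\min\{R,b\}^q\big]\le(6\Gamma^3\theta^2)^q. \tag{9}
$$

*Step 2: a higher moment on $G^c$.* We have $m\le Pu+\zeta\le R+\chi+\zeta$. At every $z$, therefore, at least one of the following holds:
$$
m\le10\zeta,\qquad \chi\ge4\zeta,\qquad \min\{R,b\}\ge m/2 .
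$$
In all three cases,
$$
m^{2q}\le(10\zeta)^{2q}+\frac{\chi\,m^{2q}}{4\zeta}+2^qm^q\min\{R,b\}^q .
$$
Let $X=\mathbb E[m^{2q}1_{G^c}]$. Integrate over $G^c$, apply (8) to the test $(m/b)^{2q}$, and use (9):
$$
X\le(10\zeta)^{2q}+\frac X2+\frac{\alpha b^{2q}}{4\zeta}+(12\Gamma^3\theta^2)^q .
$$
The first and third terms are each at most the last. Hence $X\le6(12\Gamma^3\theta^2)^q$, and
$$
X^{1/q}\le30\Gamma^3\theta^2=15870\,\Gamma^5\zeta^2\le\Lambda\zeta .
$$

*Step 3: subtracting a constant.* Set $\xi'=1_{G^c}(|\ell|-\Lambda)_+$. The pointwise claim follows from $Pu\le|\ell|+\zeta$. Wherever $\xi'>0$, we have $m\ge\Lambda$, because $b\ge\Lambda$. Thus $\min\{\xi',b\}\le1_{G^c}m^2/\Lambda$, and $N_h(\xi')\le X^{1/q}/\Lambda\le\zeta$. ∎

**Lemma C.2 (Unfamiliar Pairs Are Rare).** $\rho(G)\le\zeta/(KHA)$.

*Proof.* Let $\nu^{\mathcal S}$ be the state marginal of $\nu$. Since $\nu=\nu^{\mathcal S}\times\mathtt u$, (7) gives $\mathbb E\,\nu^{\mathcal S}(S(z))\le2A/\tau$.

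Take $\omega=\omega_h$ from Lemma E.3, and put $t=\sqrt{A/(d\tau)}$. Let $E$ be the negative set in a Hahn decomposition of $\nu^{\mathcal S}-t\omega$. Then $\nu^{\mathcal S}(E)\le4dt$, and $\omega\le\nu^{\mathcal S}/t$ outside $E$. Applying Lemma E.3 to $S(z)\setminus E$ gives
$$
\chi(z)\le P(E\mid z)+\frac{\nu^{\mathcal S}(S(z))}{t}+\zeta .
$$
It follows that
$$
\mathbb E(\chi-\zeta)_+\le4dt+\frac{2A}{\tau t}=6\sqrt{dA/\tau}.
$$
By (8) and $\alpha\le1/\tau$, we have $\rho(G)\le7\zeta^{-1}\sqrt{dA/\tau}$. Substituting (2) and $K\le2d/\zeta$ finishes the proof. ∎

**Lemma C.3 (Summation over Iterations).** Let $G^k$ be the unfamiliar set at step $h$ of iteration $k$. Then
$$
\sum_{k=1}^K\mathbb P^{\pi^k}(z_h\in G^k)\le6K\zeta .
$$

*Proof.* Write $d^k=d_h^{\pi^k}$. Let $F_k$ be the set of states having some action in $G^k$. By (3) and Lemma C.2,
$$
\sum_{i<k}d^i(F_k)\le khA\cdot\frac{\zeta}{KHA}\le\zeta. \tag{10}
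$$

Take $\omega=\omega_{h-1}$ from Lemma E.3, or the point mass at $s_1$ if $h=1$. Then $d^k(E)\le\omega(E)+\zeta$ for every $E$. Let $p_k\in[0,1]$ be the density, with respect to $\omega$, of the minimum of the measures $d^k$ and $\omega$. The measure $d^k-p_k\omega$ is nonnegative and has mass at most $\zeta$.

Put $W_0=0$ and $W_k=\max_{1\le i\le k}p_i$. Pointwise, $p_k\le W_k-W_{k-1}+\sum_{1\le i<k}p_i$. Together with (10), this gives
$$
d^k(F_k)\le2\zeta+\int(W_k-W_{k-1})\,d\omega .
$$
The integrals sum to at most $\omega(\mathcal S)\le4d\le4K\zeta$. ∎

## Appendix D. Proofs of the Lower Bounds

**Proof of Proposition 6.1.** Let the budget be $n\ge1$ episodes. Each step $h\ge2$ has $2n$ live states and one dead state, and $s_1$ is live. Live states give reward $1$. Dead states give reward $0$ and lead to dead states.

At each live state, one of the two actions is chosen independently and uniformly to be bad. The good action leads to a uniform live state. The bad action does the same, except that it leads to the dead state with probability $\zeta$. The indicators of being live and dead are features satisfying (1), and $V^\star=H$.

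Condition on the learner's data. At each step $h\ge2$, at least half of the live states are unseen, and their bad actions remain independent and uniform. Averaged over these choices, the output policy is alive at step $h$ with probability at most $(1-\zeta/4)^{h-2}$. Its expected suboptimality is at least
$$
\sum_{h=3}^H\big(1-(1-\zeta/4)^{h-2}\big)=\Omega(\min\{H^2\zeta,H\}).
$$
Some fixed choice of bad actions attains this bound. ∎

**Proof of Theorem 6.3.** Suppose that such an algorithm exists. For large $n$, set
$$
D=2p+1,\quad m=\lceil\log_2n\rceil,\quad d=n^D+1,\quad A=3^{m+1},\quad \kappa=4^{-m},\quad \epsilon=\kappa/20 .
$$
With these parameters, the algorithm runs in time at most $n^c$ for some constant $c\ge5$. Take $k$ from Assumption 6.2 for $n^{c+4}$ samples. In this proof, hidden constants may depend on $p$ and $k$.

*Step 1: an almost low-degree function with no low-degree part.* On the uniform cube $\{\pm1\}^m$, define
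$$
t(v)=\binom mD^{-1}\sum_{|U|=D}\ \prod_{i\in U}v_i .
$$
Then $|t|\le1$, $t(1,\dots,1)=1$, and $\|t\|_2=\binom mD^{-1/2}$.

Every polynomial $f$ of degree at most $j$ on the cube satisfies $\|f\|_2\le e^j\|f\|_1$ (O'Donnell, 2014, Theorem 9.22). Hence, whenever $\deg f<k^2$,
$$
|\mathbb E[tf]|\le\eta\|f\|_1,
\qquad
\eta:=e^{k^2}\binom mD^{-1/2}=O(m^{-D/2}).
$$
By Hahn–Banach, there is $t'$ with $\|t'\|_\infty\le\eta$ and $\mathbb E[t'f]=\mathbb E[tf]$ for all such $f$. It can be found by a linear program of size $\mathrm{poly}(n)$.

Put $g=t-t'$. Then $|g-t|\le\eta$, and the Fourier coefficients $\hat g(U)$ vanish for $|U|<k^2$. For large $n$, Cauchy–Schwarz gives $\sum_U|\hat g(U)|\le2^{m/2}(1+\eta)\le2^m$.

*Step 2: generating labels.* For $J\in[n]^m$, write $x_J=(x_{J_1},\dots,x_{J_m})$. Given a correct guess of $x_1$, we can generate a uniform $J$ with a label $y\in\{\pm1\}$ such that
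$$
\mathbb E[y\mid J]=\kappa\,g(x_J). \tag{11}
$$

To do so, first obtain a $(k-1)$-parity sample by waiting for a sample whose last index is $1$, and multiplying its label by $x_1$. Every integer $j\in[k^2,m]$ is a sum of at most $m$ terms equal to $k$ or $k-1$. Concatenating samples and multiplying their labels thus gives a uniform $j$-tuple, whose label has a known correlation of at least $2^{-m}$ with its parity. Add noise to make this correlation exactly $2^{-m}$.

Now choose $U$ with probability $2^{-m}|\hat g(U)|$. Fill $J_U$ with a $|U|$-tuple generated in this way, and fill the other coordinates uniformly. Multiply the label by the sign of $\hat g(U)$. With the remaining probability, choose $J$ and $y$ uniformly. This yields (11). If the original labels are uniform, then $y$ is uniform and independent of $J$.

*Step 3: the MDP.* Every first action leads to a state consisting of $A$ independent uniform tuples $J^1,\dots,J^A$. Action $a$ then leads to the terminal state $\pm$ with probability $(1\pm\kappa g(x_{J^a}))/2$. The only nonzero reward is $1$, at the state $+$.

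The first transition is represented exactly by a constant feature. For the second, let $\mathbf e_I$, for $I\in[n]^D$, be the coordinate vectors, and take
$$
\phi(s,a)=\frac1{\sqrt2}\Big(1,\ \binom mD^{-1}\sum_{|U|=D}\mathbf e_{J^a_U}\Big),
\qquad
\mu(\pm)=\frac1{\sqrt2}\big(1,\ \pm\kappa x^{\otimes D}\big).
$$
Their inner product is $(1\pm\kappa t(x_{J^a}))/2$, and the norm conditions hold for large $n$. Thus (1) holds with $\zeta=\kappa\eta/2$. In particular,
$$
\zeta\log^p(dA/\epsilon)=\kappa\cdot O(m^{p-D/2})=o(\kappa).
$$

With probability $1-o(1)$, at least a third of the coordinates of $x$ equal $1$. In that case, some action has $x_{J^a}=(1,\dots,1)$ with probability at least $1-e^{-3}>0.95$. For large $n$, therefore,
$$
V^\star\ge\tfrac12+\tfrac\kappa2(0.9-\eta)\ge\tfrac12+0.4\kappa .
$$

*Step 4: the distinguisher.* For each guess of $x_1$, run the algorithm for at most $n^c$ steps, simulating episodes by Step 2. Evaluate its output on $n^5$ fresh episodes, with the same time limit on the policy as in its guarantee. Accept if either empirical value exceeds $\frac12+0.15\kappa$.

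An episode uses $O(Amn)=O(n^3)$ parity samples in expectation, so $n^{c+4}$ samples suffice with probability $1-o(1)$. For parity labels and the correct guess, the output has value at least $\frac12+0.3\kappa$ with probability $0.9-o(1)$. For uniform labels, every policy has value $\frac12$. Since $n^5\kappa^2\to\infty$, the distinguisher has advantage at least $0.9-o(1)$. This contradicts Assumption 6.2. ∎

## Appendix E. Auxiliary Lemmas

**Lemma E.1 (Clipped Jensen Inequality).** For every measure $\lambda$ of mass at most $1$ and every $u$ with values in $[0,1]$,
$$
\min\Big\{\int u\,d\lambda,\ b\Big\}^q\le\frac{2^q}{\zeta}\int\min\{u,b\}^q\,d\lambda .
$$

*Proof.* Let $Y=\int\min\{u,b\}^q\,d\lambda$ and $t=\lambda(u>b)$, so that $t\le Y/b^q$. Jensen's inequality gives $\int u\,d\lambda\le Y^{1/q}+t$. Moreover,
$$
\min\{t,b\}^q\le b^{q-1}t\le Y/b\le Y/\zeta .
$$
Hence $\min\{\int u\,d\lambda,b\}\le Y^{1/q}+\min\{t,b\}\le2(Y/\zeta)^{1/q}$. ∎

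**Lemma E.2 (One Step Back).** For every $\xi$, there is $\ell\in\mathcal L$ with
$$
|\ell-P_h\bar\xi|\le\zeta,
\qquad
N_h(\ell)\le2\Gamma N_{h+1}(\xi)+\zeta .
$$

*Proof.* Take $\ell$ from (1). Apply Lemma E.1, bound the maximum over actions by a sum, and use (3):
$$
N_h(P_h\bar\xi)^q
\le\frac{2^qA}{\zeta}\,\mathbb E_{\nu_h}\min\{|\xi|,b\}^q
\le\frac{2^{q+1}A}{\zeta}N_{h+1}(\xi)^q
\le\big(2\Gamma N_{h+1}(\xi)\big)^q .
$$
Subadditivity of $N_h$ finishes the proof. ∎

**Lemma E.3 (Approximate Domination).** If $\zeta\le1/2$, there is a nonnegative measure $\omega_h$ of mass at most $4d$ such that
$$
P_h(E\mid z)\le\omega_h(E)+\zeta\qquad\text{for all }z\text{ and }E.
$$

*Proof.* Let $\tilde P_z=\langle\phi_h(z),\mu_h\rangle$. By (1), its positive and negative parts have masses at most $1+\zeta$ and $\zeta$. Hence its total variation measure $|\tilde P_z|$ has mass at most $2$.

Let $d'\le d$ be the dimension of the span of the features. Choose $z_1,\dots,z_{d'}$ whose features have absolute determinant, within this span, at least half the supremum. By Cramer's rule, every $\phi_h(z)$ is a linear combination of these features with coefficients in $[-2,2]$. Therefore
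$$
\omega_h=2\sum_{i\le d'}|\tilde P_{z_i}|
$$
has mass at most $4d$ and dominates every $\tilde P_z$. Applying (1) to $u=1_E$ proves the claim. ∎
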